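# A COUNTING PROOF OF THE FOURIER-SUM SEPARATION FOR QUANTUM SPECTRAL FORMULAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantum circuit can be small even when the function it evaluates has no short Fourier approximation. Anonymous (2026) made this precise with an explicit bounded family $F_d$. A quantum spectral formula network evaluates $F_d$ exactly with an optimal $\Theta(d^2)$ queries, whereas a Fourier sum needs $\Omega(2^d)$ terms to reach a fixed error. We give a simpler, self-contained proof for the same family, with all of its resource bounds. Multiplying out the formula gives $2^d$ pieces of nearly equal norm and disjoint spectra, and an $n$-term sum meets at most $n$ of them. The only analytic estimate is a norm bound in one variable, which follows from a pointwise inequality for the Fejér kernel. The argument also improves the constant in the lower bound and gives an exactly optimal query count for the phase gate.

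## 1 INTRODUCTION

Fourier series are the usual language for describing what a quantum neural network can express (Schuld et al., 2021). They also suggest an architecture, in which one truncates the series of the target and spends one circuit branch on each term (Tang et al., 2026). Anonymous (2026) showed that this can be exponentially wasteful. Their stable quantum spectral formula networks (QSFN) evaluate a formula without expanding it. Their main result, Theorem 5 of that paper, exhibits a formula with quadratic query cost that has no fixed-error Fourier approximation of subexponential length.

The original proof estimates a moment of the Jackson kernel on two regions, derives an $L^1$ approximation theorem for a square wave, and converts it into an $L^2$ bound. It then compares the total energy of the target with its largest Fourier coefficient. The circuit comes from quantum signal processing (QSP), a Hadamard test, and a general compiler theorem. How much of this does the separation need?

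We show that the lower bound needs one norm inequality and the pigeonhole principle. The circuit needs $d$ independent qubits, followed by a reversible computation of the inner product modulo two.

### 1.1 Related Work

The family, the theorem, and the Toffoli–CNOT layout are due to Anonymous (2026), whose proof is the only earlier one we know. We also keep two of their tools: the measure of the set on which a square wave differs from its translate, and the polynomial method of Beals et al. (2001).

The outer formula is the multilinear extension of the inner-product function. Its flat Walsh spectrum (Rothaus, 1976) is a classical source of sparsity lower bounds (Bruck, 1990). Grouping frequencies by their nonzero coordinates is the Fourier form of the ANOVA decomposition (Potts & Schmischke, 2021). Seksaria et al. (2026) use that grouping to bound the error of product circuits.

Moment estimates for the Jackson kernel are classical (DeVore & Lorentz, 1993), and Shah et al. (2026) determine the sharp leading constant in Jackson's construction. The pointwise inequality that we use in their place is the geometric mean of two textbook bounds on the Fejér kernel.

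The one-qubit realization in Lemma 2 is known. It combines Fejér–Riesz factorization (Fejér, 1916) with the degree reduction of QSP (Haah, 2019; Yu et al., 2022; Motlagh & Wiebe, 2024). Reading the function directly from a $Z$ expectation appears in Yu et al. (2022), Wang et al. (2023), and Shaya & Pira (2026). We include a proof so that the argument imports no QSP theorem.

### 1.2 Contributions

- We prove the Fourier-sum lower bound by counting missed pieces. This needs neither the norm of $F_d$ nor a bound on its coefficients (Theorem 3).
- We replace the moment estimate and the $L^1$ approximation argument by one correlation inequality (Lemma 1).
- We verify the circuit directly and read its query optimality from the expansion that gives the lower bound (Theorem 3).
- As a by-product, we raise the companion bound for modulus readout from order $(\pi/2)^{d/2}$ to order $(\pi/2)^d$ (Theorem 4).

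## 2 TARGETS AND CIRCUIT MODEL

**Approximation task.** Let $\mathbb T=[-\pi,\pi)$. All integrals, convolutions, and norms use the uniform probability measure. An *$n$-term Fourier sum* is a complex linear combination of at most $n$ functions $e^{i\boldsymbol k\cdot\boldsymbol x}$ with $\boldsymbol k\in\mathbb Z^d$.

**Target functions.** Fix $d\ge2$, and put $m=64d$ and $p=2m-3=128d-3$. The Fejér kernel and the square wave are

$$K(t)=\frac1m\left(\frac{\sin(mt/2)}{\sin(t/2)}\right)^2=\sum_{|k|<m}\Big(1-\frac{|k|}{m}\Big)e^{ikt},\qquad r(x)=\operatorname{sgn}(\cos x).$$

The *leaf* is $\phi=c^{-1}K^2*r$, where $c=\int K^2$. For even $d$, set

$$F_d(\boldsymbol x)=\prod_{j=1}^{d/2}\mathsf N\big(\phi(x_{2j-1}),\phi(x_{2j})\big),\qquad \mathsf N(u,v)=\frac{1+u+v-uv}{2}.\tag{1}$$

These are exactly the functions of Anonymous (2026).

**Formula networks.** A QSFN is a tree of circuits in which sibling subtrees act on disjoint registers. Each leaf reads one variable. Each node has an output qubit whose Pauli-$Z$ expectation, multiplied by a known scale, is the value of its subformula. At an internal node, this expectation is a function of the children's expectations alone. We use only the rules $uv$ and $\mathsf N(u,v)$, and every scale is one.

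**Resources.** A query to $x_j$ applies a signal gate or its inverse. The gate has *bandwidth* $b$ if its entries are trigonometric polynomials in $x_j$ of degree at most $b$, and the model allows any constant $b$. Our circuits use the phase gate

$$W(x)=\operatorname{diag}(1,e^{ix}).$$

If the signal is supplied as $e^{ixZ}$, one controlled call with target $|0\rangle$ implements $W(x)$, at the cost of one more qubit per leaf.

We write $Q_{\rm sig}$ for the number of queries and $D_{\rm sig}$ for their depth when $W_{\rm par}$ of them may run in parallel. The gates that combine leaves have count $G_{\rm agg}$ and depth $D_{\rm agg}$. The number of qubits is $Q_{\log}$, and the root scale is $\Lambda$.

## 3 SEPARATION BY COUNTING

### 3.1 The leaf and its circuit

The proof uses two facts in one variable.

**Lemma 1 (Norm of the leaf).** *The leaf $\phi$ is a real trigonometric polynomial of mean zero and degree exactly $p$. It satisfies $|\phi|<1$ and $\|\phi\|_2^{2d}\ge7/8$.*

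The norm bound comes from correlating $\phi$ with $r$ and using $|t|K(t)\le\pi$ (Appendix A.1).

**Lemma 2 (One-qubit realization).** *Let $q$ be a real trigonometric polynomial of degree $p$ with $|q|<1$. There are one-qubit unitaries $U_0,\dots,U_p$ such that, for every $x$, the state*

$$U_pW(x)U_{p-1}\cdots U_1W(x)U_0|0\rangle$$

*has $Z$ expectation $q(x)$.*

Appendix B.1 gives the standard proof.

### 3.2 Separations at fixed error

**Fourier sums.** The following statement contains Theorem 5 of Anonymous (2026) and the tightness claims that follow it.

**Theorem 3 (Fourier sums versus formulas).** *Let $d\ge2$ be even. The function $F_d$ is continuous and takes values in $[-1,1]$.*

1. *If an $n$-term Fourier sum $g$ satisfies $\|F_d-g\|_2\le\epsilon$, then*
$$n\ge\big(1-\tfrac87\epsilon^2\big)2^d.$$
*In particular, $n\ge(3/4-\epsilon^2)2^d$ for $0<\epsilon<\sqrt3/2$.*

2. *A QSFN evaluates $F_d$ exactly, with*
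$$Q_{\rm sig}=dp=\Theta(d^2),\qquad D_{\rm sig}=p=\Theta(d),\qquad W_{\rm par}=d,$$
$$G_{\rm agg}=d-1,\qquad D_{\rm agg}=\lceil\log_2d\rceil,\qquad Q_{\log}=3d/2,\qquad\Lambda=1.$$

3. *Any circuit that evaluates $F_d$ exactly as an expectation needs at least $dp/(2b)$ queries of bandwidth $b$, and at least $dp$ queries when the signal gate is $W$. Combining univariate leaves with gates of bounded arity needs $\Omega(d)$ gates and depth $\Omega(\log d)$.*

Both kinds of lower bound come from multiplying out Equation 1:

$$F_d=\sum_{S\subseteq\{1,\dots,d\}}f_S,\qquad f_S(\boldsymbol x)=\pm\,2^{-d/2}\prod_{j\in S}\phi(x_j).\tag{2}$$

No frequency belongs to two pieces, so a short sum misses most of them entirely (Appendix A.2). The pieces with $|S|=1$ force degree $p$ in every variable (Appendix B.3). Appendix B.2 builds the circuit.

**Modulus readout.** The architecture of Tang et al. (2026) returns the modulus of a Fourier sum. For this readout, Anonymous (2026) use the target

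$$H_d=\frac{1+B_d}{2},\qquad B_d(\boldsymbol x)=\prod_{j=1}^d\phi(x_j).$$

**Theorem 4 (Modulus readout).** *Let $d\ge2$. If an $n$-term Fourier sum $G$ satisfies $\||G|-H_d\|_2\le1/16$, then $n\ge\frac14(\pi/2)^d$. A QSFN evaluates $H_d$ exactly with $dp$ queries and $\Lambda=1$.*

Theorem 6 of Anonymous (2026) gives $n\ge\sqrt{11/189}\,(\pi/2)^{d/2}$ under the same hypothesis. Appendix C keeps their idea of testing $|G|^2$ against $B_d$ and gains the square through Cauchy–Schwarz. Theorem 3 does not depend on this result.

## 4 COMPARISON WITH THE ORIGINAL PROOF

Table 1 lists the steps that are removed. The one step that we add is the proof of Lemma 2, where the original cites QSP.

**Table 1.** Steps in the two proofs. Numbers in the middle column refer to Anonymous (2026).

| Purpose | Original proof | This proof |
|---|---|---|
| Leaf norm | Exact normalization, two moment integrals, $L^1$ approximation, conversion to $L^2$ (Eqs. 40–46) | One correlation inequality and Cauchy–Schwarz |
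| Leaf degree | Computation of the top coefficient (Eq. 47) | Positivity of the coefficients of $K$ |
| Number of terms | Pair norm, tensorization, four coefficient cases, energy comparison (Eqs. 49–51) | Count the missed pieces |
| Circuit | Cited QSP, Hadamard test, compiler (Theorem 2) | One qubit per leaf and the parity of independent bits |
| Query optimality | Restriction to zeros of the leaf, then the polynomial method (App. D.3) | The polynomial method on the same expansion |

## 5 CONCLUSIONS

The separation holds because $F_d$ places almost the same energy on each of the $2^d$ subsets of its variables, while a Fourier term belongs to only one subset. The lower bound therefore applies to any approximant whose frequencies have at most $n$ distinct supports, however many terms it spends on each.

## AI USE STATEMENT

An AI model produced the arguments and the text. The proofs have not been machine-checked.

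## REPRODUCIBILITY STATEMENT

The appendices contain complete proofs. They use no numerical computation and assume no result of Anonymous (2026).

## A THE FOURIER-SUM LOWER BOUND

### A.1 Proof of Lemma 1

The weight $K^2/c$ is positive almost everywhere and has integral one. Since $r$ takes each of the values $\pm1$ on half of the circle, $\phi$ is real and $|\phi|<1$.

The Fourier coefficients of $K^2$ are positive for $|k|\le2m-2$ and zero otherwise. Those of $r$ have modulus $2/(\pi|k|)$ for odd $k$ and vanish for even $k$. Hence the frequencies of $\phi$ are exactly the odd $k$ with $|k|\le p$.

For the norm, note that $|\sin(mt/2)/\sin(t/2)|$ is at most $m$, and is also at most $\pi/|t|$ on $\mathbb T$. Multiplying these two bounds gives $|t|K(t)\le\pi$. The square wave differs from its translate by $t\in\mathbb T$ on a fraction $|t|/\pi$ of the circle, so their inner product is $1-2|t|/\pi$. Since $\|r\|_2=1$ and $\int K=1$,

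$$\|\phi\|_2\ \ge\ \int\phi\,r\ =\ \frac1c\int K(t)^2\Big(1-\frac{2|t|}{\pi}\Big)\ \ge\ 1-\frac2c\int K\ =\ 1-\frac2c.$$

The $2m-1$ coefficients of $K$ sum to $m$, so Parseval and Cauchy–Schwarz give $c\ge m^2/(2m-1)>32d$. By Bernoulli's inequality,

$$\|\phi\|_2^{2d}\ge\Big(1-\frac1{16d}\Big)^{2d}\ge\frac78.\qquad\blacksquare$$

### A.2 Proof of Theorem 3, part 1

Call $\{j:k_j\ne0\}$ the *support* of a frequency $\boldsymbol k$. Because $\phi$ has mean zero, every frequency of the piece $f_S$ in Equation 2 has support exactly $S$. By Lemma 1,

$$\|f_S\|_2^2=2^{-d}\|\phi\|_2^{2|S|}\ge\tfrac78\,2^{-d}.$$

The frequencies of $g$ have at most $n$ different supports. For each remaining set $S$, the part of $F_d-g$ with support $S$ is all of $f_S$. Parseval therefore gives

$$\epsilon^2\ \ge\ \|F_d-g\|_2^2\ \ge\ (2^d-n)\cdot\tfrac78\,2^{-d}.$$

Thus $n\ge\frac87(\frac78-\epsilon^2)2^d$, which exceeds $(\frac34-\epsilon^2)2^d$ when $\epsilon^2<\frac34$. $\blacksquare$

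## B THE CIRCUIT AND ITS OPTIMALITY

### B.1 Proof of Lemma 2

**Amplitudes.** Regard $w=(1\pm q)/2$ as a Laurent polynomial in $z=e^{ix}$. It is positive on the unit circle, so $w(z)=\overline{w(1/\bar z)}$ and its $2p$ roots fall into pairs $\zeta_\ell,1/\bar\zeta_\ell$ off the circle. On the circle we have $|z-1/\bar\zeta|=|z-\zeta|/|\zeta|$, so $w=|w|$ is a positive multiple of $\prod_{\ell=1}^p|z-\zeta_\ell|^2$.

This gives polynomials $A_\pm$ of degree $p$ with $|A_\pm|^2=(1\pm q)/2$ on the circle. There the vector $A_+|0\rangle+A_-|1\rangle$ has norm one and $Z$ expectation $q$.

**Gates.** Let $v(z)=v_0+\dots+v_sz^s$, with $s\ge1$, be any $\mathbb C^2$-valued polynomial of norm one on the circle. The coefficient of $z^s$ in $v^\dagger v=1$ is $v_0^\dagger v_s$, which must vanish. So there is a unitary $U$ with $U^\dagger v_0\in\mathbb C|0\rangle$ and $U^\dagger v_s\in\mathbb C|1\rangle$.

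The first entry of $U^\dagger v$ then has degree below $s$, and the second is divisible by $z$. Hence

$$v(z)=U\operatorname{diag}(1,z)\,\tilde v(z),$$

where $\tilde v$ has degree at most $s-1$ and norm one on the circle. Starting from $A_+|0\rangle+A_-|1\rangle$, we reach a constant unit vector $U_0|0\rangle$ after $p$ such steps. $\blacksquare$

### B.2 Proof of Theorem 3, part 2

Run the circuit of Lemma 2 with $q=\phi$ on $d$ qubits in parallel, one for each variable. In the computational basis, these qubits are distributed as independent bits $y_j$ with $\Pr[y_j=1]=(1-\phi(x_j))/2$.

One layer of $d/2$ Toffoli gates writes the products $y_{2j-1}y_{2j}$ into fresh qubits. A balanced tree of $d/2-1$ CNOT gates then adds these products modulo two. All of these gates permute basis states, so the root has $Z$ expectation

$$\mathbb E\prod_{j=1}^{d/2}(-1)^{y_{2j-1}y_{2j}}=\prod_{j=1}^{d/2}\left(1-2\cdot\frac{1-\phi(x_{2j-1})}{2}\cdot\frac{1-\phi(x_{2j})}{2}\right)=F_d(\boldsymbol x).$$

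The same calculation applies to every subtree, and siblings occupy disjoint registers. The circuit is therefore a QSFN with unit scales.

It has $p$ layers of $d$ queries, $d-1$ aggregation gates in $1+\lceil\log_2(d/2)\rceil=\lceil\log_2d\rceil$ layers, and $3d/2$ qubits. The displayed identity also shows that the trigonometric polynomial $F_d$ takes values in $[-1,1]$. $\blacksquare$

### B.3 Proof of Theorem 3, part 3

The piece $f_{\{j\}}$ has degree $p$ in $x_j$ and shares no frequency with another piece. So $F_d$ has degree $p$ in every variable.

**Queries.** Suppose that a circuit consists of input-independent gates and queries, of which $T_j$ are to $x_j$. The $x_j$-frequencies of all its amplitudes lie in a common interval, initially $\{0\}$. A query to $x_j$ lengthens this interval by at most $2b$, and no other gate lengthens it.

An expectation contains only differences of these frequencies, so $2bT_j\ge p$. For $W$, its inverse, or their controlled versions, each query adds length at most one, so $T_j\ge p$. Summing over $j$ gives both query bounds.

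**Aggregation.** Since $F_d$ depends on every variable, the backward light cone of the root must reach at least $d$ leaves. A gate on at most $a$ qubits adds at most $a-1$ qubits to this cone, and a layer multiplies its size by at most $a$. Thus at least $(d-1)/(a-1)$ gates and $\log_ad$ layers are needed. $\blacksquare$

## C PROOF OF THEOREM 4

Write $B=B_d$ and $H=H_d$. The frequencies of $\phi$ are odd, so shifting $x_1$ by $\pi$ changes the sign of $B$. Hence $\int B=\int B^3=0$, and Lemma 1 gives

$$\int H^2B=\tfrac12\|B\|_2^2\ge\tfrac7{16}.$$

Since $0\le H\le1$, we have $\|G\|_2\le17/16$. Cauchy–Schwarz then gives $\||G|^2-H^2\|_1\le\frac1{16}\cdot\frac{33}{16}$. As $|B|\le1$,

$$\int|G|^2B\ \ge\ \frac7{16}-\frac{33}{256}\ =\ \frac{79}{256}.$$

On the other hand, $|\widehat\phi(k)|\le|\widehat r(k)|\le2/\pi$, so every Fourier coefficient of $B$ has modulus at most $(2/\pi)^d$. Expanding $|G|^2$ and applying Cauchy–Schwarz to its $n$ coefficients gives

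$$\int|G|^2B\ \le\ \Big(\frac2\pi\Big)^d\Big(\sum_{\boldsymbol k}|\widehat G(\boldsymbol k)|\Big)^2\ \le\ \Big(\frac2\pi\Big)^dn\,\|G\|_2^2\ \le\ \frac{289}{256}\Big(\frac2\pi\Big)^dn.$$

Therefore $n\ge\frac{79}{289}(\pi/2)^d>\frac14(\pi/2)^d$.

For the circuit, a CNOT tree on the $d$ leaves evaluates $B$. One further Toffoli gate, whose second control is in the state $|+\rangle$, evaluates $\mathsf N(B,0)=H$. This uses $dp$ queries at unit scale. $\blacksquare$
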